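\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\loss}{\textsc{loss}}
\newcommand{\CAPPED}{\textsc{capped}}
\newcommand{\THINNED}{\textsc{thinned}}
\newcommand{\ISOLATE}{\textsc{isolate}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{Differentially Private $k$-Subset Selection Beyond Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

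\begin{abstract}
Most differentially private (DP) mechanisms are assembled from a few primitives by composition. We show that this can be far from optimal for selecting a high-scoring $k$-subset from a public family, when one user can change every item score by one. First, on almost every family of $2^k$ transversals of a $k\times k$ array of items, any adaptive composition of pure DP mechanisms, Gaussian mechanisms and propose-test-release steps with total budget $\rho$ loses $\tilde\Omega(k/\sqrt\rho)$ per selected item. The number of steps and the queries are unrestricted. Second, on the same families a capped exponential mechanism satisfies $\rho$-zero-concentrated DP and loses only $\tilde O(\sqrt{k/\rho})$. Both bounds are tight up to logarithmic factors, so concentrated DP is quadratically more accurate on this task than composition of the standard primitives. Third, on smaller families and under approximate DP, the gap is exponential: $\tilde\Omega(k^{1/3})$ against $O(\log k)$.
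\end{abstract}

\section{Introduction}

Suppose that $d$ items carry private scores $x\in\RR^d$ and that a public family $\mathcal F=(S_1,\ldots,S_N)$ lists the $k$-subsets that may be selected. The task is to find a member with a large total score $x(S)=\sum_{j\in S}x_j$. If every $k$-subset is listed, this is top-$k$ selection. Other families express constraints, such as being a spanning tree, a matching or a codeword.

\begin{definition}[accuracy]
The loss of an index $i$ is its score deficit per item,
\[
\loss(i\mid x)=\frac{\max_l x(S_l)-x(S_i)}{k}.
\]
A mechanism is $\alpha$-accurate if on every $x\in\RR^d$ its output has loss at most $\alpha$ with probability at least $2/3$.
\end{definition}

We use the privacy model of Shekelyan and Loukides \cite{SL22}. A mechanism sees only the score vector, and a single user can change each score by at most one. Thus $x,x'$ are \emph{neighbors} if $\|x-x'\|_\infty\le1$, and the sensitivity of a function is its largest change between neighbors.

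\begin{definition}[DP and zCDP]
A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(x)\in E]\le e^\eps\Pr[M(x')\in E]+\delta$ for all neighbors $x,x'$ and events $E$. It is $\eps$-DP, or pure, if $\delta=0$. It is $\rho$-zCDP (zero-concentrated DP \cite{BS16}) if $D_\lambda(M(x)\|M(x'))\le\rho\lambda$ for all neighbors and all $\lambda>1$, where $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\E_Q[(dP/dQ)^\lambda]$.
\end{definition}

Shekelyan and Loukides ask whether selecting a subset directly has a theoretical advantage over selecting it in steps. For top-$k$ with $d=O(k)$, they find a ratio $\Omega(\log k)$ between the guarantees of two particular mechanisms. This leaves open whether a better choice of steps would remove the advantage. The question extends beyond subset selection, because private algorithms are commonly built from the Laplace, exponential, sparse vector and Gaussian mechanisms, sometimes guarded by private tests, and analyzed by advanced composition \cite{DRV10,DR14}. Recent work suggests that few primitives are needed: Gaussian queries alone nearly match the exponential mechanism \cite{Ste25,LM26}.

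We prove that all these primitives together can fall short by a polynomial factor, and under approximate DP the gap can be exponential. There are three contributions.

\paragraph{I. Lower Bound for Composed Mechanisms.}
We call a mechanism \emph{composed} if it consists of adaptively chosen pure DP and Gaussian steps, possibly guarded by tests, whose zCDP costs add up to at most $\rho$ (Definition~\ref{def:composed}). On a random family of $2^k$ subsets, every composed mechanism has loss
\[
\Omega\Big(\min\{k,\sqrt d\}\Big/\sqrt{\rho\log d}\Big)
\]
(Theorem~\ref{thm:lower}). Up to the factor $\sqrt{\log d}$, this loss is attained in a single step, by the exponential mechanism or by Gaussian noise on all scores. The proof reveals the transcript so slowly that many subsets become plausible outputs before one is chosen. A list of many subsets is spread over many items, and a private transcript has too little correlation with such a spread-out vector to explain its high score.

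\paragraph{II. Capped Exponential Mechanism.}
On random families of every size, a $\rho$-zCDP mechanism has loss $O(\sqrt{k/\rho}\,\log^2d)$ (Theorems~\ref{thm:privacy} and~\ref{thm:utility}). Its central step draws a whole subset from an exponential mechanism whose temperature is up to $\sqrt k$ times lower than the usual analysis permits. The weights are capped so that no single subset is likely, and privacy is proved for the whole draw at once.

\paragraph{III. Composition-Free vs Composed.}
Together with a simpler mechanism for approximate DP, these results give the following optimal losses at constant privacy budget, with $\delta=d^{-2}$ in the last row (Corollaries~\ref{cor:quadratic} and~\ref{cor:exponential}).

\begin{center}
\begin{tabular}{llll}
\toprule
Family & Privacy & Composed & All mechanisms\\
\midrule
all $k$-subsets, $d=k^2$ (known \cite{SU17,DR19}) & zCDP & $\tilde\Theta(\sqrt k)$ & $\tilde\Theta(\sqrt k)$\\
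random, $N=2^k$, $d=k^2$ & zCDP & $\tilde\Theta(k)$ & $\tilde\Theta(\sqrt k)$\\
random, $\log N\approx k^{1/3}$, $d=k^3$ & $(\eps,\delta)$-DP & $\tilde\Theta(k^{1/3})$ & $O(\log k)$\\
\bottomrule
\end{tabular}
\end{center}

The canonical loss of \cite{SL22} is the $\ell_\infty$ distance from $x$ to an input on which $S_i$ is optimal. It is at least $\frac12\loss(i\mid x)$, so our lower bounds apply to it as well. The upper bounds concern $\loss$ only. We use the following notation.

\begin{center}
\begin{tabular}{l}
\toprule
logarithms are natural; $L=\log d$, \ $m=\log N$, \ $D=30d^2$\\
$c,C$ denote positive absolute constants that may change between occurrences\\
$d$ is always larger than a suitable absolute constant\\
$\tilde O,\tilde\Omega,\tilde\Theta$ suppress powers of $\log d$\\
$\one_S\in\{0,1\}^d$ is the indicator vector of $S$, and $t_+=\max\{t,0\}$\\
distances between inputs are $\ell_\infty$ distances\\
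\bottomrule
\end{tabular}
\end{center}

\section{Composed Mechanisms and Regular Families}

\subsection{Composed Mechanisms}

We use the following facts from \cite{BS16}. If $P,Q$ agree within a factor $e^\eps$ on all events, then $D_\lambda(P\|Q)\le\min\{\eps,\lambda\eps^2/2\}$. Adding $\mathcal N(0,I)$ to a function of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/2$-zCDP. The divergence $D_\lambda$ is nondecreasing in $\lambda$, and bounds on it add under adaptive composition. A $\rho$-zCDP mechanism has $D_\lambda\le R^2\rho\lambda$ for inputs that are $R$ neighbor steps apart.

The exponential mechanism \cite{MT07} selects among $n$ scores of sensitivity $\Delta$ with probabilities proportional to $\exp(\eps\cdot\text{score}/2\Delta)$. It is $\eps$-DP, and with probability $0.99$ it is within $(2\Delta/\eps)\log(100n)$ of the best score \cite{DR14}.

\begin{definition}[composed mechanism]\label{def:composed}
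A $(\rho,\delta)$-composed mechanism performs a bounded, but arbitrary, number of steps. Each step, and finally the output index, is a measurable function of the earlier answers. The following steps are available.
\begin{itemize}
\item \emph{Pure step.} Run any $\eps$-DP mechanism with values in a standard Borel space. The cost is $\eps^2/2$. Random coins are the case $\eps=0$.
\item \emph{Gaussian step.} Release $\Phi(x)+\mathcal N(0,I)$ for any $\Phi:\RR^d\to\RR^n$ of $\ell_2$ sensitivity at most $\Delta$, with any $n$. The cost is $\Delta^2/2$.
\item \emph{Propose-test-release} \cite{DL09}. Propose a pure or Gaussian step whose privacy or sensitivity condition holds only for neighbors inside some \emph{safe set} of inputs. Then run a pure step that answers ``pass'' with probability at most $\delta'$ on each input outside the safe set. On ``pass'', run the proposed step. Both steps have their usual costs.
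\end{itemize}
Along every sequence of answers, the costs must sum to at most $\rho$ and the values $\delta'$ to at most $\delta$. An unguarded step has safe set $\RR^d$.
\end{definition}

One pure step can be a Laplace mechanism, an exponential mechanism over all of $\mathcal F$, a Lipschitz mechanism of \cite{SL22}, or a complete run of the sparse vector technique. A guarded pure step with $\eps=0$ releases a locally constant function exactly. Basic composition is included, since $\sum\eps_t\le\eps$ implies $\sum\eps_t^2\le\eps^2$.

\subsection{Regular Families}

Arrange $d=kq$ items in $k$ rows of length $q\ge2$. Let $\Omega$ be the set of the $q^k$ transversals, that is, the subsets with one item from each row. We write $\Pr_\Omega$ and $\E_\Omega$ for a uniform transversal. From now on $S_1,\ldots,S_N\in\Omega$ and $2\le N\le q^k$. Repetitions are allowed.

\begin{definition}[regular family]
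A set $E\subseteq\Omega$ is \emph{simple} if it is a Boolean combination of at most four sets of the form $\{S:z(S)\ge t\}$ with $z\in\RR^d$ and $t\in\RR$. The family is \emph{regular} if for all simple $E$ and all $\xi\in(0,1]$,
\begin{equation}\label{eq:regular}
\big|\,\#\{i:S_i\in E\}-N\Pr\nolimits_\Omega[E]\,\big|\le\xi N\Pr\nolimits_\Omega[E]+D/\xi .
\end{equation}
\end{definition}

\begin{lemma}[random families]\label{lem:random}
If $S_1,\ldots,S_N$ are uniform in $\Omega$ and $6d^2$-wise independent, then the family is regular with probability at least $1-8e^{-d^2}$.
\end{lemma}

The proof is in Appendix~\ref{sec:proofs}. When $q$ is a prime power, one may use $N$ values of a random polynomial of degree less than $6d^2$ over $\mathbb F_{q^k}$. Hence regular families can have descriptions of length polynomial in $d$.

Regularity is the only property of the family that we use. If $f:\Omega\to[0,\infty)$ has simple superlevel sets $\{f\ge t\}$ for $t>0$, then integrating \eqref{eq:regular} over $t$ gives
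\begin{equation}\label{eq:average}
\Big|\frac1N\sum_if(S_i)-\E_\Omega f\Big|\le\xi\,\E_\Omega f+\frac{D\max f}{\xi N}.
\end{equation}

\section{Capped Exponential Mechanism for $k$-Subsets}

\subsection{Product Distribution}

Fix $d^{-2}\le\rho\le1$. For $s\ge0$, put $\beta=s\sqrt\rho/k$ and
\[
r_{s,x}(S)=\frac{e^{\beta x(S)}}{\E_\Omega\, e^{\beta x(\cdot)}} .
\]
Let $P_{s,x}$ be the distribution on $\Omega$ with density $r_{s,x}$ relative to the uniform one. It chooses the items of different rows independently. Let $\KL(s,x)$ be the mean of $\log r_{s,x}$ under $P_{s,x}$, and let $V=\sqrt k\,L$.

\begin{lemma}[product distribution]\label{lem:product}
Let $x,x'$ be neighbors and $s\ge0$.
\begin{itemize}
\item[(i)] Under $P_{s,x}$, the variable $\log r_{s,x}$ has variance at most $2V^2$. It exceeds its mean by $t\ge0$ or more with probability at most $e^{-t^2/4V^2}$.
\item[(ii)] $\KL(0,x)=0$, \ $0\le s\,\partial_s\KL(s,x)\le2V^2$, \ and $|\KL(s,x)-\KL(s,x')|\le2s\sqrt\rho\,L$.
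\item[(iii)] $|\log(r_{s,x}/r_{s,x'})|\le2s\sqrt\rho$. If $s\le\sqrt k$, then $D_\lambda(P_{s,x}\|P_{s,x'})\le2\rho\lambda$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{sec:proofs}. By (iii), $P_{s,x}$ is private up to $s=\sqrt k$, whereas the usual analysis of the exponential mechanism on $\mathcal F$ allows only $s=O(1)$. A sample from $P_{s,x}$ need not belong to $\mathcal F$. However, a regular family can imitate $P_{s,x}$ as long as $\KL(s,x)$ is well below $m$.

\subsection{Isolating a Subset}

The imitation is useful when many subsets are nearly optimal. The following routine handles the opposite case (see Appendix~\ref{sec:proofs} for the proof).

\begin{lemma}[isolation]\label{lem:isolate}
For $h,\eps>0$ there is a mechanism $\ISOLATE(h,\eps)$ with the following guarantee. If at most $e^h$ indices have loss at most $20h/\eps$, it returns one of them with probability at least $0.97$. It can be made
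\begin{itemize}
\item[(a)] $\eps^2$-zCDP, if $h\ge5+\sqrt m$;
\item[(b)] $(2\eps,\delta)$-DP, if $h\ge5+\log(1/\delta)$ and $\eps\le1$.
\end{itemize}
\end{lemma}

\subsection{Capping and Thinning}

Let $\ell=C_1VL$ for a large absolute constant $C_1$. Define the \emph{headroom}
\[
F(s,x)=\frac{m-\KL(s,x)}{s\ell},
\]
which has sensitivity at most $2\sqrt\rho L/\ell\le1/2$. Let $\mathcal G$ consist of $\sqrt k$ and the numbers $e^{j/d^2}<\sqrt k$ with $j=0,1,\ldots$. Then $|\mathcal G|\le d^3$.

\begin{definition}[\CAPPED]\label{def:capped}
On input $x$:
\begin{enumerate}
\item Select $s\in\mathcal G$ with the $\sqrt\rho$-DP exponential mechanism, minimizing the penalty $|F(s,x)-3|$ for $s<\sqrt k$ and $(3-F(s,x))_+$ for $s=\sqrt k$.
\item Test whether $F(s,x)+\mathcal N(0,4L^2/\ell^2)\ge2$. If not, set $i_1=1$. Otherwise draw $i_1$ with
\[
\Pr[i_1=i]\ \propto\ w_x(S_i),\qquad w_x=\min\{r_{s,x},\Gamma\},\qquad\Gamma=Ne^{-s\ell/2}.
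\]
\item Obtain $i_2$ from version (a) of $\ISOLATE(10\ell,40\sqrt\rho)$.
\item Select $i_1$ or $i_2$ with the $\sqrt\rho$-DP exponential mechanism for the score $x(S_i)/k$.
\end{enumerate}
\end{definition}

Step 3 is admissible because $m\le kL$. For small families and approximate DP, a simpler mechanism is more accurate.

\begin{definition}[\THINNED]
Let $\eps\in(0,1]$, $\delta\in(0,1/2]$, $p=\delta/(D+4)$ and $\gamma=\sqrt{2m/k}$. Keep each index independently with probability $p$. Draw $i_1$ among the kept indices with probability proportional to $\exp(\eps\,x(S_i)/2\gamma k)$, or set $i_1=1$ if none is kept. Obtain $i_2$ from version (b) of $\ISOLATE(5+\log(1/p),\eps)$. Select $i_1$ or $i_2$ with the $\eps$-DP exponential mechanism for the score $x(S_i)/k$.
\end{definition}

Both mechanisms compose a constant number of parts. The part that is composition-free is the draw of $i_1$, whose privacy cost is far below its cost as a pure step.

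\section{Differential Privacy Guarantees}

\begin{theorem}\label{thm:privacy}
On a regular family, $\CAPPED$ is $C\rho$-zCDP.
\end{theorem}
\begin{proof}
Steps 1, 3 and 4 are $O(\rho)$-zCDP. It suffices to fix $s$ and neighbors $x,x'$, and to bound $D_\lambda$ for the pair consisting of the test result and $i_1$. By monotonicity we may assume $\lambda\ge2$.

The test is $\rho/2$-zCDP. Lemma~\ref{lem:product}(iii) gives $|\log(w_x/w_{x'})|\le2s\sqrt\rho$, so the draw is always $4s\sqrt\rho$-DP. This settles the orders $\lambda\ge4s/\sqrt\rho$, for which $4s\sqrt\rho\le\rho\lambda$. Assume from now on that $2\le\lambda\le4s/\sqrt\rho$.

\emph{Case 1: both headrooms are at least $1$.}
Write $r,r',w,w'$ for the functions at $x,x'$, and put $\omega=e^{-20s^2L}$. Since $\log\Gamma\ge\KL(s,x)+s\ell/2$, Lemma~\ref{lem:product}(i) gives
\begin{equation}\label{eq:tail}
\E_\Omega[r\,\one\{r>\Gamma\}]\le e^{-s^2\ell^2/16V^2}\le\omega,
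\end{equation}
and the same holds for $r'$. As $s\le\sqrt k$, we have $s\ell\ge C_1s^2L^2$ and hence $D\Gamma/N\le\omega^2$. Thus \eqref{eq:average} with $\xi=\omega$ shows that
\begin{equation}\label{eq:transfer}
\Big|\frac1N\sum_if(S_i)-\E_\Omega f\Big|\le\omega(\E_\Omega f+M)
\end{equation}
whenever $0\le f\le M\Gamma$ and $f$ has simple superlevel sets. In particular, the normalizers $Z=\frac1N\sum_iw(S_i)$ and $Z'=\frac1N\sum_iw'(S_i)$ lie in $[1-3\omega,1+3\omega]$.

Now take $f=w^\lambda(w')^{1-\lambda}$. Its logarithm is a maximum of two minima of two affine functions of $\one_S$, so its superlevel sets are simple. Also $f\le e^{2s\sqrt\rho\lambda}w\le M\Gamma$ for $M=e^{8s^2}$. Where $r'\le\Gamma$ we have $f\le r^\lambda(r')^{1-\lambda}$. Where $r'>\Gamma$ we have $w\le w'=\Gamma$, and so $f\le\Gamma<r'$. By Lemma~\ref{lem:product}(iii) and \eqref{eq:tail},
\[
\E_\Omega f\le e^{2\rho\lambda(\lambda-1)}+\omega .
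\]
By \eqref{eq:transfer}, the divergence of the draw therefore satisfies
\[
e^{(\lambda-1)D_\lambda}=\frac{(Z')^{\lambda-1}}{Z^\lambda}\cdot\frac1N\sum_if(S_i)\le e^{7\lambda\omega}\,(1+4\omega M)\,e^{2\rho\lambda(\lambda-1)} .
\]
Since $\omega M\le d^{-2}\le\rho$, this gives $D_\lambda\le11\rho\lambda$. The test adds $\rho\lambda/2$.

\emph{Case 2: one headroom is below $1$.}
Then both are below $3/2$. Let $\pi,\pi'$ be the probabilities of passing the test, so that $\pi\le e^{-\ell^2/32L^2}$. The privacy of the test at order $2\lambda-1$ gives
\[
\pi^\lambda(\pi')^{1-\lambda}=\sqrt\pi\,\big(\pi^{2\lambda-1}(\pi')^{2-2\lambda}\big)^{1/2}\le\sqrt\pi\,e^{\rho\lambda^2}.
\]
We sum over failing and passing, and use the pure DP bound for the draw:
\[
e^{(\lambda-1)D_\lambda}\le e^{\rho\lambda(\lambda-1)/2}+\sqrt\pi\,e^{\rho\lambda^2+4s\sqrt\rho\lambda}.
\]
The last term is at most $\exp(32k-\ell^2/64L^2)\le d^{-2}\le\rho$. Hence $D_\lambda\le\rho\lambda$.
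\end{proof}

\begin{theorem}\label{thm:thinprivacy}
On a regular family, $\THINNED$ is $(4\eps,2\delta)$-DP.
\end{theorem}
\begin{proof}
Fix neighbors $x,x'$ and put $z=x'-x$. By Hoeffding's inequality,
\[
\Pr\nolimits_\Omega\big[\,|z(S)-\E_\Omega z(\cdot)|>\gamma k\,\big]\le2e^{-\gamma^2k/2}=2/N .
\]
By \eqref{eq:regular}, at most $D+4$ indices have such a deviation. None of them is kept, except with probability $\delta$. If none is kept, the common shift $\E_\Omega z(\cdot)$ cancels in the normalization, and the probabilities of the draw change by a factor at most $e^\eps$. Hence $i_1$ is $(\eps,\delta)$-DP. The other two parts add $(3\eps,\delta)$.
\end{proof}

\section{Theoretical Comparison}

\subsection{Utility Loss Bounds for Capping and Thinning}

\begin{theorem}\label{thm:utility}
On a regular family, $\CAPPED$ is $O(\sqrt{k/\rho}\,\log^2d)$-accurate.
\end{theorem}
\begin{proof}
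Call an index \emph{near-optimal} if its loss is at most $5\ell/\sqrt\rho$. Step 4 adds loss $O(1/\sqrt\rho)$ with probability $0.99$. If at most $e^{10\ell}$ indices are near-optimal, Lemma~\ref{lem:isolate} finishes the proof. Assume that there are more, so that $m>10\ell$. Markov's inequality and \eqref{eq:regular} give, for all $s$ and $t$,
\begin{equation}\label{eq:count}
\#\{i:\log r_{s,x}(S_i)\ge t\}\le2e^{m-t}+D .
\end{equation}

We first show that $F(1,x)>3$. Otherwise there is $s\in(0,1]$ with $\KL(s,x)=m-3\ell$. By Chebyshev's inequality, the simple set $E=\{|\log r_{s,x}-\KL(s,x)|\le2V\}$ has $P_{s,x}(E)\ge1/2$. Hence $N\Pr_\Omega[E]\ge e^{3\ell-2V}/2>4D$, and \eqref{eq:regular} with $\xi=1/2$ shows that $E$ contains a member of the family. Every near-optimal index then has $\log r_{s,x}\ge m-3\ell-2V-5\ell$. By \eqref{eq:count} there are at most $2e^{8\ell+2V}+D\le e^{10\ell}$ of them, a contradiction.

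If $F(\sqrt k,x)\ge3$, the grid point $\sqrt k$ has penalty zero. If not, then $F(s^*,x)=3$ for some $s^*\in(1,\sqrt k)$. Rounding $s^*$ down to the grid changes $\KL$ by at most $2V^2/d^2\le1$, by Lemma~\ref{lem:product}(ii), so the resulting penalty is at most $0.1$. With probability $0.99$, Step 1 exceeds the smallest penalty by at most $(4L/\ell)\log(100d^3)\le0.1$. In that event $F(s,x)\ge2.8$, and either $F(s,x)\le3.2$ or $s=\sqrt k$. As $m\le kL$, both alternatives give $m-\KL(s,x)\le4s\ell$.

The test then passes with probability $0.99$. Apply \eqref{eq:transfer}, which requires only $F(s,x)\ge1$, to
\[
f=w_x\cdot\one\{\log r_{s,x}<\KL(s,x)-10V\}.
\]
Chebyshev's inequality gives $\E_\Omega f\le0.02$, and $Z\ge1-3\omega$. So with probability $0.97$,
\[
\log r_{s,x}(S_{i_1})\ge\KL(s,x)-10V\ge m-5s\ell .
\]
By \eqref{eq:count}, at most $D+2$ indices have $\log r_{s,x}\ge m$, so some near-optimal index has $\log r_{s,x}<m$. A difference of $5s\ell$ in $\log r_{s,x}$ is a difference of $5\ell/\sqrt\rho$ in loss. Thus $\loss(i_1\mid x)\le10\ell/\sqrt\rho$.
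\end{proof}

\begin{theorem}\label{thm:thinutility}
$\THINNED$ is $O\big((\log(d/\delta)+m^{3/2}/\sqrt k)/\eps\big)$-accurate.
\end{theorem}
\begin{proof}
Let $h=5+\log(1/p)$. If at most $e^h$ indices have loss at most $20h/\eps$, apply Lemma~\ref{lem:isolate}. Otherwise one of them is kept with probability $0.99$, and then $i_1$ has loss at most $20h/\eps+2\gamma(m+5)/\eps$ with probability $0.99$. The final selection adds $O(1/\eps)$ with probability $0.99$.
\end{proof}

\subsection{Gradual Revelation of Composed Mechanisms}

In this subsection and the next, $0<\rho\le1$, $\delta\le d^{-2}$ and
\[
R=\big\lceil\sqrt{L/\rho}\,\big\rceil,\qquad\text{so that}\qquad R\ge4\quad\text{and}\quad R^2\rho\le2L .
\]
We only run mechanisms on integer inputs. A run is \emph{safe at} $y\in\ZZ^d$ if the safe set of each executed step contains all integer points within distance $R$ of $y$. The next lemma contains everything that we use about composition.

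\begin{lemma}[gradual revelation]\label{lem:gradual}
The answers of a $(\rho,\delta)$-composed mechanism can be revealed by a process $Y=(Y_t)_{0\le t\le T}$ with the following properties. For each $y\in\ZZ^d$ and index $i$ there are functions $\mu_t(y,i)$ and $\nu_t(y,i)$ of the path up to time $t$ such that:
\begin{itemize}
\item[(i)] On input $y$, $\mu_t(y,i)$ is the conditional probability that the output is $i$, and $\nu_t(y,i)$ is the conditional probability that the output is $i$ and the run is safe at $y$. Both are almost surely continuous martingales, with values in $\{0,1\}$ at time $T$.
\item[(ii)] If $y,y'\in\ZZ^d$ are within distance $R$, then $\nu_t(y,i)^2\le d^{16}\mu_t(y',i)$ for every path and every $t$.
\item[(iii)] For such $y,y'$ and every event $E$, \ $\Pr_y[Y\in E,\text{ safe at }y]^2\le d^{16}\Pr_{y'}[Y\in E]$.
\item[(iv)] On input $y$, the run is safe at $y$ with probability at least $1-1/d$.
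\end{itemize}
\end{lemma}
\begin{proof}
We reveal the steps one after another, each with a fresh Brownian motion $B$. For the current step, let $\psi_y(z)$ be the probability of the event in question if the answer is $z$ and the run continues on input $y$.

For a pure step with answer $Z\sim M_y$, identify the answer space with a Borel subset of $[0,1]$. Reveal $W_t=tZ+B_t$ for $0\le t<\infty$. The conditional probability of the event is
\[
\int\psi_y(z)\,e^{zW_t-tz^2/2}M_y(dz)\Big/\int e^{zW_t-tz^2/2}M_y(dz).
\]
For a Gaussian step, reveal $W_t=t\Phi(y)+B_t$ for $0\le t<1$. The answer is $W_1$, and the conditional probability is the integral of $\psi_y$ against $\mathcal N(W_t+(1-t)\Phi(y),(1-t)I)$.

These formulas define $\mu_t$ and $\nu_t$ for every $y$ and every path. They are continuous in $t$ within a step. The path of a step determines its answer, as $\lim W_t/t$ or as $\lim W_t$. By L\'evy's upward theorem, the martingales are therefore almost surely continuous at the end of each step as well. Rescaling and concatenating the time intervals proves (i).

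For (ii), let $P,P'$ be the conditional laws of the current answer under $y,y'$. If the current step violates safety at $y$, then $\nu_t(y,i)=0$. Otherwise $y$ and $y'$ are joined by at most $R$ neighbor steps inside its safe set. In a pure step, $M_y$ and $M_{y'}$ then agree within a factor $e^{R\eps}$. Reweighting both by the same positive function and normalizing leaves them within $e^{2R\eps}$, so $D_2(P\|P')\le4R^2\eps^2$. In a Gaussian step, $D_2(P\|P')\le R^2\Delta^2$. In both cases $D_2(P\|P')$ is at most $8R^2$ times the cost of the step. If $\psi^2\le A\psi'$ pointwise for a constant $A$, then Cauchy--Schwarz gives
\[
\Big(\int\psi\,dP\Big)^2\le e^{D_2(P\|P')}\int\psi^2dP'\le A\,e^{D_2(P\|P')}\int\psi'\,dP' .
\]
Backward induction over the steps now gives $\nu_t(y,i)^2\le e^{8R^2\rho'}\mu_t(y',i)$, where $\rho'$ is the budget that was left before the current step. This proves (ii), as $8R^2\rho\le16L$.

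The same induction applies with any $[0,1]$-valued function of the answers in place of the indicator of output $i$. Given the answers, the law of $Y$ does not depend on the input: its pieces are Brownian motions with known drift and Brownian bridges. This proves (iii).

Finally, suppose that a point within distance $R$ of $y$ lies outside a proposed safe set. The test has $\eps\le\sqrt{2\rho}$, so it passes on $y$ with probability at most $e^{R\sqrt{2\rho}}\delta'$. Summing over the tests gives at most $e^{2\sqrt L}\delta\le1/d$, which proves (iv).
\end{proof}

Property (ii) holds for all $y'$ at once, so $y'$ may be chosen after seeing the path. This is what distinguishes composed mechanisms from $\CAPPED$ and $\THINNED$, whose privacy proofs fix the neighbor before any randomness is drawn.

\subsection{Utility Loss Bounds for Composed Mechanisms}

\begin{theorem}\label{thm:lower}
Let the family be regular, with $q\ge30$ and $m\le k$. Put $\kappa=\min\{1,\sqrt{qm}/k\}$ and suppose that $\kappa m\ge C\log d$. If $0<\rho\le1$ and $\delta\le d^{-2}$, then every $\alpha$-accurate $(\rho,\delta)$-composed mechanism has
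\[
\alpha\ge\frac{c\,\kappa\,m}{\sqrt{\rho\log d}} .
\]
\end{theorem}

The proof uses three lemmas. They assume that the family is regular, $q\ge30$ and $CL\le m\le k$. With an absolute constant $c_0$ fixed in Lemma~\ref{lem:good}, put
\[
a=k\max\{\alpha,R\},\qquad\sigma=\frac{a}{c_0\sqrt{km}},\qquad\tau=\frac{R}{16\sqrt L}.
\]
Draw $x\sim\mathcal N(0,\sigma^2I)$ and $g\sim\mathcal N(0,I)$ independently. Let $X$ be $x+\tau g$ rounded to the nearest integer point, and let $Y$ be the process obtained by running the mechanism on $X$. Let $\mathcal A$ be the event $\|\tau g\|_\infty\le R/8$. It has probability at least $1-2/d$ and implies $\|X-x\|_\infty\le R/4$. Call an index $i$ \emph{good for} $y$ if $y(S_i)\ge a$.

\begin{lemma}[good outputs]\label{lem:good}
For a suitable $c_0>0$, with probability at least $0.6$ the event $\mathcal A$ holds, the run is safe at $X$, and the output is good for $X$.
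\end{lemma}
\begin{proof}
A uniform transversal shares $k/2$ or more items with a fixed one with probability at most $2^kq^{-k/2}\le e^{-k}\le1/N$. By \eqref{eq:regular}, each $S_i$ has such an overlap with at most $D+2$ members of the family. A greedy choice gives at least $N/(D+2)\ge e^{m/2}$ members whose indicator vectors have pairwise $\ell_2$ distance at least $\sqrt k$.

Sudakov's inequality states that for $n$ vectors at pairwise $\ell_2$ distance at least $\Delta$, the largest inner product with a standard Gaussian vector has mean at least $c\Delta\sqrt{\log n}$ \cite{BLM13}. Hence $\E\max_ix(S_i)\ge c\sigma\sqrt{km}$. The maximum is $\sqrt k$-Lipschitz in $\ell_2$. By Gaussian concentration, it is within $4\sigma\sqrt k$ of its mean with probability $0.99$. Since $m$ is large, it is then at least $3a$ for a suitable $c_0$. On $\mathcal A$ this gives $\max_iX(S_i)\ge2a$, so every output of loss at most $\alpha$ is good. The probability in the claim is at least $2/3-0.01-3/d$.
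\end{proof}

\begin{lemma}[correlation bound]\label{lem:stein}
Let $u(x,Y)\in\RR^d$ be bounded, measurable, and Lipschitz in $x$ uniformly over $Y$. Suppose that $\dv u=\sum_j\partial u_j/\partial x_j\le CL/R$ almost everywhere and that $\E\langle u,x\rangle\ge a/20$. If $\|u\|_2\le U$ with $U\ge1$, then
\[
\max\{\alpha,R\}\ge\frac{c\,mR}{UL}.
\]
If $u$ does not depend on $Y$, this holds with $U=1$ whatever the norm of $u$.
\end{lemma}
\begin{proof}
Put $\zeta=\sigma^2/(\sigma^2+\tau^2)$. Given $x+\tau g$ and $Y$, the vector $x$ is Gaussian with mean $\zeta(x+\tau g)$ and covariance $\zeta\tau^2I$. Gaussian integration by parts gives $\E\langle u,(1-\zeta)x-\zeta\tau g\rangle=\zeta\tau^2\,\E\dv u$. Equivalently,
\begin{equation}\label{eq:stein}
\E\langle u,x\rangle=\sigma^2\,\E\dv u+\frac{\sigma^2}{\tau}\,\E\langle u,g\rangle .
\end{equation}
The last term vanishes if $u$ does not depend on $Y$.

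In general, fix $x$ and let $Y'$ come from an independent run on the rounding of $x$. On $\mathcal A$, this input is within distance $R$ of $X$. Since $g$ is independent of $Y'$, we have $\Pr[\langle u(x,Y'),g\rangle>t]\le e^{-t^2/2U^2}$ for $t\ge0$. Apply Lemma~\ref{lem:gradual}(iii) for each $g$, and average over $g$ with Jensen's inequality:
\[
\Pr[\langle u(x,Y),g\rangle>t,\ \mathcal A,\ \text{safe at }X]\le\min\{1,\,d^8e^{-t^2/4U^2}\}.
\]
The integral over $t\ge0$ is $O(U\sqrt L)$. The event that $\mathcal A$ or safety fails has probability at most $3/d$. By Cauchy--Schwarz, it contributes at most $U\sqrt{3\,\E\|g\|_2^2/d}=\sqrt3\,U$. Thus $\E\langle u,g\rangle=O(U\sqrt L)$, and \eqref{eq:stein} gives $a/20\le C\sigma^2UL/R$. Substituting $\sigma^2=a^2/(c_0^2km)$ gives $a/k\ge cmR/(UL)$.
\end{proof}

The indicator vector of the output has norm $\sqrt k$. To gain this factor in Lemma~\ref{lem:stein}, we replace it by an average over a long list of good subsets. Put
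\[
\eta=\frac1{10d^3},\qquad K=\frac{100\,d^{16}}{\eta^2}.
\]

\begin{lemma}[long lists]\label{lem:list}
There are a number $b\in\{1,d^3\}$ and sets $A_1,\ldots,A_N\subseteq\ZZ^d$ determined by $Y$, such that $i$ is good for every point of $A_i$. If $b=1$, the sets do not depend on $Y$. With probability at least $1/5$, both of the following hold:
\begin{itemize}
\item[(a)] at least $b$ of the sets are within distance $R/4$ of $x$;
\item[(b)] fewer than $K$ of the sets are at distance less than $3R/4$ from $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $A_i^0$ be the set of $y\in\ZZ^d$ for which $i$ is good and $\nu_0(y,i)\ge\eta$. If $\Pr[\mathcal A,\ X\in\bigcup_iA_i^0]\ge1/4$, take $b=1$ and $A_i=A_i^0$. Then (a) and $\mathcal A$ hold together with probability at least $1/4$.

Otherwise take $b=d^3$ and
\[
A_i=\big\{y\in\ZZ^d:\ i\text{ is good for }y,\ \ \sup\nolimits_t\nu_t(y,i)\ge\eta\big\}.
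\]
Condition on $X=y\notin\bigcup_iA_i^0$. Say that a good index $i$ \emph{enters the list} when $\nu_t(y,i)$ first reaches $\eta$, with ties ordered by index. By continuity, $\nu_t(y,i)$ equals $\eta$ at that time. By optional stopping, for each $n$, the probability that the run is safe and outputs the $n$th index to enter is at most $\eta$. A good output of a safe run always enters, since its martingale ends at $1$. Hence the probability of a safe run with a good output and fewer than $b$ entries is at most $b\eta=0.1$. By Lemma~\ref{lem:good}, with probability at least $0.6-0.25-0.1=1/4$, the event $\mathcal A$ holds and $X$ lies in at least $b$ of the sets. This implies (a).

In either case, suppose that $\mathcal A$ holds and $A_i$ is at distance less than $3R/4$ from $x$. Then $A_i$ has a point within distance $R$ of $X$, and Lemma~\ref{lem:gradual}(ii) gives $\sup_t\mu_t(X,i)\ge\eta^2/d^{16}$. By Doob's maximal inequality and $\sum_i\mu_0(X,i)=1$, the expected number of indices with this property is at most $d^{16}/\eta^2=K/100$. Thus $\mathcal A$ holds and (b) fails with probability at most $0.01$.
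\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We turn the list into a vector field for Lemma~\ref{lem:stein}. Let $\len_i(x)$ be the distance from $x$ to $A_i$, truncated at $R$. Let $\len_{(K)}(x)$ be the $K$th smallest of these numbers, or $R$ if $N<K$. All these functions are $1$-Lipschitz in $\ell_\infty$, so their gradients have $\ell_1$ norm at most $1$ almost everywhere. Define
\[
\varphi_i=\min\Big\{1,\ 2\big(K^{1-4\len_i/R}-K^{-1}\big)_+\Big\},\qquad
G=\min\Big\{1,\ \tfrac4R\big(\len_{(K)}-\tfrac R2\big)_+\Big\}.
\]
The weight $\varphi_i$ is $1$ if $\len_i\le R/4$ and $0$ if $\len_i\ge R/2$. Where $G>0$, fewer than $K$ weights are positive. Put
\[
\Sigma=\max\Big\{b,\sum_i\varphi_i\Big\},\qquad p_i=\frac{\varphi_i}\Sigma,\qquad v=\sum_ip_i\one_{S_i},\qquad u_j=G\min\{v_j,\theta\}.
\]
Here $\theta=1$ if $b=1$, and $\theta=k/(c_2qm)$ if $b=d^3$, where $c_1=(c_0/120)^2$ and $c_2=c_1e^{-1-1/c_1}$. The field $u$ is bounded and Lipschitz in $x$, uniformly over $Y$.

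\emph{Norm.}
If $b=1$, then $u$ does not depend on $Y$. Otherwise $\|u\|_2^2\le\theta\|v\|_1\le\theta k\le1/(c_2\kappa^2)$. In both cases Lemma~\ref{lem:stein} can be used with $U=O(1/\kappa)$.

\emph{Divergence.}
Put $\Lambda=4\log K/R=O(L/R)$. Almost everywhere, $\|\nabla\varphi_i\|_1\le\Lambda(\varphi_i+2/K)\one\{\varphi_i>0\}$. Where $G>0$, the quotient rule gives
\[
\sum_i\|\nabla p_i\|_1\le\frac2\Sigma\sum_i\|\nabla\varphi_i\|_1\le\frac{2\Lambda}\Sigma\Big(\sum_i\varphi_i+2\Big)\le6\Lambda .
\]
As $0\le v_j\le1$, it follows that
\[
\dv u\le\|\nabla G\|_1+G\sum_i\|\nabla p_i\|_1\le4/R+6\Lambda=O(L/R).
\]

\emph{Correlation.}
If $p_i>0$, then $x$ is within distance $R/2$ of a point for which $i$ is good, so $x(S_i)\ge a-kR/2\ge a/2$. On the event of Lemma~\ref{lem:list}, we have $G=1$ and $\sum_ip_i=1$. Hence $\E[G\langle v,x\rangle]\ge a/10$. If $b=1$, then $u=Gv$ and the correlation is large enough.

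If $b=d^3$, we must account for the truncation on $H=\{j:v_j>\theta\}$. Here $|H|\le k/\theta=c_2qm$. For any fixed set $H$ of this size and a uniform transversal $S$, the variable $|S\cap H|$ is a sum of independent indicators with mean at most $c_2m$. The Chernoff bound gives
\[
\Pr\nolimits_\Omega[\,|S\cap H|\ge c_1m\,]\le(ec_2/c_1)^{c_1m}=1/N .
\]
Regularity holds for all $H$ simultaneously, so at most $D+2$ indices have $|S_i\cap H|\ge c_1m$. Each has $p_i\le d^{-3}$. With $Q=\max_i(\sum_{j\in S_i}x_j^2)^{1/2}$, Cauchy--Schwarz gives
\[
|\langle Gv-u,x\rangle|\le\sum_ip_i\sum_{j\in S_i\cap H}|x_j|
\le Q\Big(\sqrt{c_1m}+\frac{(D+2)\sqrt k}{d^3}\Big)\le2Q\sqrt{c_1m}.
\]
Each of the $N$ norms in $Q$ is $\sigma$-subgaussian with mean at most $\sigma\sqrt k$. Thus $\E Q\le\sigma(\sqrt k+\sqrt{2m})\le3\sigma\sqrt k$, and
\[
\E\langle u,x\rangle\ge a/10-6\sigma\sqrt{c_1km}=a/20 .
\]

Lemma~\ref{lem:stein} now gives $\max\{\alpha,R\}\ge c\kappa mR/L$. The right side exceeds $R$, because $\kappa m\ge CL$. Hence $\alpha\ge c\kappa mR/L\ge c\kappa m/\sqrt{\rho L}$.
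\end{proof}

Without the list, the argument is a standard fingerprinting bound and applies to every zCDP mechanism.

\begin{lemma}[arbitrary zCDP mechanisms]\label{lem:general}
Let the family be regular, with $q\ge30$ and $C\sqrt k\log d\le m\le k$. For $0<\rho\le1$, every $\alpha$-accurate $\rho$-zCDP mechanism has $\alpha\ge cm/\sqrt{k\rho\log d}$.
\end{lemma}
\begin{proof}
Let $Y$ be the output, and call every run safe. Inputs within distance $R$ have $D_2\le2R^2\rho\le4L$, so Cauchy--Schwarz gives property (iii) of Lemma~\ref{lem:gradual}. Lemmas~\ref{lem:good} and~\ref{lem:stein} use only (iii) and (iv), and therefore apply. Take $u=\min\{1,2x(S_Y)_+/a\}\one_{S_Y}$. Then $\|u\|_2\le\sqrt k$ and $\dv u\le2k/a\le2/R$. Moreover, $\langle u,x\rangle$ is nonnegative, and it is at least $a/2$ on the event of Lemma~\ref{lem:good}. Hence $\max\{\alpha,R\}\ge cmR/(\sqrt kL)>R$.
\end{proof}

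\subsection{Composition-Free vs Composed}

\begin{corollary}[quadratic gap]\label{cor:quadratic}
Let $q\ge30$, $k\ge C\log d$, $1/d\le\rho\le1$ and $\delta\le d^{-2}$. For a regular family of $N=2^k$ transversals, let $\alpha_{\rm comp}$ and $\alpha_{\rm zCDP}$ be the optimal accuracies of $(\rho,\delta)$-composed and of $\rho$-zCDP mechanisms. Then
\[
\frac{c\min\{k,\sqrt d\}}{\sqrt{\rho\log d}}\le\alpha_{\rm comp}\le\frac{C\min\{k,\sqrt d\}}{\sqrt\rho},
\qquad
c\sqrt{\frac k{\rho\log d}}\le\alpha_{\rm zCDP}\le C\sqrt{\frac k\rho}\,\log^2d .
\]
For $d=k^2$ these are $\tilde\Theta(k/\sqrt\rho)$ and $\tilde\Theta(\sqrt{k/\rho})$.
\end{corollary}
\begin{proof}
The first lower bound is Theorem~\ref{thm:lower}, since $\kappa m=\Theta(\min\{k,\sqrt d\})$. The exponential mechanism has loss $O(m/\sqrt\rho)$. Adding $\mathcal N(0,d/2\rho)$ to each item perturbs each $x(S_i)/k$ with variance $q/2\rho$, so selecting the noisy maximum has loss $O(\sqrt{qm/\rho})$. This proves the first upper bound.

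The second upper bound follows from Theorems~\ref{thm:privacy} and~\ref{thm:utility}, with $\rho$ divided by a constant. If $k\ge CL^2$, the second lower bound is Lemma~\ref{lem:general}. If $k<CL^2$, it suffices to prove $\alpha\ge c\sqrt{k/\rho}$ by packing. By the Chernoff bound and the greedy argument of Lemma~\ref{lem:good}, at most $D+2$ members share $k/2$ or more items with any $S_i$. Take the inputs $n\one_{S_i}$ with $n=\lfloor2\alpha\rfloor+1$. On such an input, every output of loss at most $\alpha$ shares more than $k/2$ items with $S_i$. Each index is therefore acceptable for at most $D+2$ of these inputs. For some $i$, the acceptable outputs have probability at most $(D+2)/N$ on the input $0$. Group privacy and Cauchy--Schwarz give $(2/3)^2\le e^{2n^2\rho}(D+2)/N$. Hence $n\ge c\sqrt{k/\rho}$, and the same bound holds for $\alpha$ because $k$ is large.
\end{proof}

\begin{corollary}[exponential gap]\label{cor:exponential}
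Let $k$ be large, $q=k^2$, $N=\lceil\exp(k^{1/3})\rceil$, $\eps\in(0,1]$ and $\delta=d^{-2}$. On a regular family, some $(\eps,\delta)$-DP mechanism is $O(\log k/\eps)$-accurate, while every $\alpha$-accurate $(\eps^2,\delta)$-composed mechanism has
\[
\alpha\ge\frac{c\,k^{1/3}}{\eps\sqrt{\log k}} .
\]
\end{corollary}
\begin{proof}
Here $m^{3/2}=O(\sqrt k)$ and $\kappa=1$. Apply Theorems~\ref{thm:thinprivacy} and~\ref{thm:thinutility} with parameters $\eps/4,\delta/2$, and Theorem~\ref{thm:lower} with $\rho=\eps^2$.
\end{proof}

The exponential mechanism matches this lower bound up to $\sqrt{\log k}$. The budget $\rho=\eps^2$ is more than either basic or advanced composition allows for $(\eps,\delta)$-DP.

\section{Related Work}

Top-$k$ mechanisms include peeling \cite{DR19}, oneshot noise addition \cite{QSZ21}, and exponential mechanisms over whole outputs \cite{GJMR22,SL22}. The lower bounds of Bafna and Ullman \cite{BU17} and of Steinke and Ullman \cite{SU17} show that peeling with advanced composition is nearly optimal in the worst case. A polynomial gap therefore requires a constrained family. The $\ell_\infty$ neighbor relation has also been studied for spanning trees \cite{HT24}.

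The closest work concerns the power of restricted primitives. Steinke \cite{Ste25} asked whether Gaussian noise on low-sensitivity queries can replace the exponential mechanism. Leeman and Manurangsi \cite{LM26} showed that it can, up to a factor $(\log\log N)^{O(1)}$ in the error. Corollary~\ref{cor:quadratic} shows that, for $\ell_\infty$ neighbors, no such statement holds for all zCDP mechanisms.

Asi et al.~\cite{AFN26} proved that selection among $d$ items needs $\Omega(\sqrt{d/\rho})$ records if the only primitive is Gaussian noise on sums over records. That bound is overcome by one pure step, or by nonlinear queries. Ours allows both, but concerns mechanisms that see scores rather than records, so the two results are incomparable. Point functions over large domains separate approximate DP from pure DP and from zCDP \cite{BNS16,BS16}. They are learned by releasing a stable value, which Definition~\ref{def:composed} permits. We know of no earlier task on which zCDP is polynomially more accurate than all composed mechanisms.

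Several ingredients of the proofs are known. Lemma~\ref{lem:stein} is a fingerprinting argument \cite{BUV14}, in the integration-by-parts form of the score attack \cite{CWZ23}. The counting in Lemma~\ref{lem:list}(b) is a local version of a packing argument \cite{HT10}, and the functions $\len_i$ are inverse sensitivities, or canonical losses \cite{AD20,SL22}. Revealing a variable through a Brownian observation is stochastic localization \cite{Eld13,EM22}. The role of the threshold $\KL=\log N$ is familiar from the random energy model \cite{Der81}. Treating inputs with few near-optimal candidates separately follows the large margin mechanism \cite{CHS14}. The new steps are the extraction of a long, stable list from a composed mechanism and the privacy analysis of the capped draw.

\section{Discussion}

We asked whether a good enough sequence of standard private steps can always match a mechanism that selects a subset directly. It cannot. On random families of $2^k$ subsets, arbitrarily many adaptive steps improve on the best single step by at most $O(\sqrt{\log d})$, while a direct draw improves the loss from $k$ to about $\sqrt k$ under the same zCDP budget.

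Three questions remain. First, our upper bounds use regularity, and we have not determined whether loss $\tilde O(\sqrt k)$ is attainable for every family of $k$-subsets. Second, the lower bound does not cover steps that inspect individual user records, for example to clip or subsample them. It is open here whether a comparable gap exists with such access. Third, both mechanisms enumerate the family, which is exponentially large even when its description is short. It would be useful to have a separation in which the better mechanism runs in time polynomial in $d$.

\appendix
\section{Additional Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Halfspaces in $\RR^d$ have VC dimension $d+1$, so they cut out at most $(q^k+1)^{d+1}\le e^{d(d+1)}$ subsets of $\Omega$. There are therefore at most $2^{16}e^{4d(d+1)}\le e^{5d^2}$ simple sets.

We use the inequality of Bellare and Rompel \cite{BR94}. If $t\ge4$ is even and $Z$ is a sum of $t$-wise independent $[0,1]$-valued variables with mean $\mu$, then
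\[
\Pr[\,|Z-\mu|\ge A\,]\le8\big((t\mu+t^2)/A^2\big)^{t/2}.
\]
With $t=6d^2$ and $A=e\sqrt{t\mu+t^2}$, the right side is $8e^{-6d^2}$. For every $\xi\in(0,1]$,
\[
A\le e\sqrt{t\mu}+et\le\xi\mu+(e^2/4+e)\,t/\xi\le\xi\mu+D/\xi .
\]
A union bound over the simple sets finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $\pi$ be the distribution of the item $J$ chosen in one row, and let $Z=-\log\pi(J)\ge0$. Then $\Pr[Z>\log q+t]\le e^{-t}$, so $\E Z^2\le(L+1)^2+1\le2L^2$. The variable $\log r_{s,x}$ is the sum of the $k$ independent variables $\log q-Z$, which gives the variance bound. For $\vartheta\ge0$, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\E e^{-\vartheta(Z-\E Z)}\le e^{\vartheta^2L^2}$. Chernoff's method then proves (i).

Differentiation gives $s\,\partial_s\KL=\beta^2\Var(x(S))=\Var(\log r_{s,x})$, with variances under $P_{s,x}$. The derivative of one row's contribution to $\KL$ in a direction $z$ with $\|z\|_\infty\le1$ is $\beta\,\mathrm{Cov}(z_J,\log\pi(J))$. Its absolute value is at most $2\beta L$. Summing over the rows proves (ii).

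Between neighbors, $\beta x(S)$ and the logarithm of the normalizer each change by at most $\beta k=s\sqrt\rho$. Each row is $2\beta$-DP, so $D_\lambda\le2k\beta^2\lambda=2s^2\rho\lambda/k$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Put $t=10h/\eps$. Assign the indices independently and uniformly to $\lceil100e^{2h}\rceil$ buckets. With probability $0.99$, the indices of loss at most $2t$ fall into distinct buckets. Select a nonempty bucket with the $\eps$-DP exponential mechanism, scoring it by its largest value of $x(S_i)/k$. With probability $0.99$, its best index has loss at most $(4h+20)/\eps\le t$. This index then leads all others in its bucket by at least $t$.

For each $i$ in the selected bucket, let
\[
\Phi_i(x)=\min\Big\{t,\ \frac1k\Big(x(S_i)-\max_{l\ne i}x(S_l)\Big)_+\Big\},
\]
where $l$ ranges over the bucket. For a singleton bucket put $\Phi_i=t$. At most one coordinate of $\Phi$ is nonzero, and each has sensitivity at most $2$. So $\Phi$ has $\ell_2$ sensitivity at most $3$. On the events above, the best index has $\Phi_i=t$.

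For (a), add $\mathcal N(0,9/\eps^2)$ to each coordinate and return the index of the largest. The total cost is $\eps^2/2+\eps^2/2$. With probability $0.99$, every noise term has absolute value at most $(3/\eps)\sqrt{2(m+6)}<t/2$, and the best index is returned.

For (b), add Laplace noise of scale $2/\eps$ to $\max_i\Phi_i(x)$. Return the best index of the bucket if the result exceeds $2+(2/\eps)\log(1/\delta)$, and index $1$ otherwise. The test is $\eps$-DP. If $\max_i\Phi_i(x)>2$, all neighbors of $x$ have the same best index. If not, the test passes with probability at most $\delta$. Hence this step is $(\eps,\delta)$-DP. Since $t\ge2+(2/\eps)(\log(1/\delta)+5)$, the test passes with probability $0.99$ when $\max_i\Phi_i(x)=t$.
\end{proof}

\end{document}
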